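\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bo}{\boldsymbol{\omega}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\DM}{\mathcal{DM}}
\newcommand{\DGW}{\mathcal{DGW}}
\newcommand{\TAP}{\mathcal{DGW}_{\mathrm{Tap}}}

\begin{document}

\begin{center}
{\LARGE\bf A Short Proof of a Corrected Compatibility Theorem for Space-Time Kernels\\[2mm] with Compact Support}

\vskip8mm
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
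Faouzi, Furrer and Porcu state that two tapered dynamical Generalized Wendland kernels with common shape parameters induce equivalent Gaussian measures if and only if their variances and scales satisfy one scalar equation. This cannot be proved as stated, because the ``if'' part is false. We prove the correct criterion: on any product of bounded infinite sets, in any dimension, the measures are equivalent if and only if the variances, the spatial scales and the temporal scales all agree. This contains the ``only if'' part of the original statement. The proof uses a law of large numbers and one derivative of the kernel, and needs no spectral asymptotics. We also show that the tapered kernel is never compatible with the untapered or the space-time Mat\'ern kernels to which it was compared.
\end{abstract}

\noindent{\em Keywords: Equivalence of Gaussian measures; Fixed-domain asymptotics; Generalized Wendland covariance; Microergodicity; Quadratic variation; Tapering.}

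\section{Introduction}

This paper determines when two space-time covariance functions of the tapered dynamical Generalized Wendland family are \emph{compatible}, that is, when they induce equivalent Gaussian measures on a bounded domain. The family was introduced by \citet{FFP}, FFP hereafter. All our references to their statements are to the arXiv version.

Compatibility matters because no test can separate compatible models with certainty, however densely the domain is sampled. Three lines of earlier work bear on the question.
\medskip

\noindent 1. In a purely spatial domain of dimension at most three, a change of variance can be offset by a change of scale. This was shown for the Mat\'ern class by \citet{Zhang} and for the Generalized Wendland class by \citet{BFFP}. \citet{Castruccio} gives a general criterion for spectral densities that have a power-law expansion and are comparable to a power of the norm of the frequency.\\[1mm]
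2. Product covariances behave differently. \citet{Ying} proved that the variance and both scales of $\sigma^2e^{-|s|/\beta-|t|/\xi}$ can be estimated consistently on a square, and \citet{Loh} treated products of smoother Mat\'ern kernels. Ying's theorem is the closest antecedent of our main result.\\[1mm]
3. Among nonseparable models, \citet{IpLi} studied a space-time Mat\'ern class, and \citet{FPB} studied the dynamically supported class of \citet{PBG}. FFP multiplied the latter by a temporal taper and compared all three.

\subsection{Context and challenges}

The main theorem of FFP, their Theorem 4.1, asserts that the tapered family follows the first pattern, so that a single equation between the parameters characterizes compatibility. Their argument computes the space-time spectral density through Mellin--Barnes integrals and hypergeometric series, and expands it as both frequencies tend to infinity.

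The family in fact follows the second pattern, and the theorem is false as stated. We know of no earlier correction. The kernels are not separable and the sampling sets are arbitrary, so Ying's theorem does not apply to them. A direct argument is available, however. Temporal increments at two nearby sites determine the spatial scale and the ratio of the variance to the temporal scale. A single time slice then determines the variance.

\subsection{Contribution}

We prove the necessity part of FFP's Theorem 4.1 in a stronger form, disprove the sufficiency part, and obtain the exact criterion. The whole proof of the criterion consists of Lemmas~\ref{lem:lln} and~\ref{lem:mono} and the two steps that open Appendix~\ref{app:proofs}. Separately, we show that the pairs of models in FFP's Theorems 4.2 and 4.3 are orthogonal, and we give a short derivation of the leading term of the tapered spectrum.

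Section~\ref{sec:back} fixes notation, Section~\ref{sec:fam} defines the models, and Section~\ref{sec:thm} states the results. Lemmas are in Appendix~\ref{app:tech} and proofs in Appendix~\ref{app:proofs}. Appendix~\ref{app:valid} checks positive definiteness, so that the counterexamples depend on no claim of FFP.

\section{Background material}\label{sec:back}

\subsection{Space-time covariance functions}

Let $d\ge1$. Unless otherwise stated, $D\subset\R^d$ and $\cT\subset\R$ are arbitrary bounded infinite sets. In particular, each contains distinct points that are arbitrarily close. We consider zero mean Gaussian fields $Z$ on $D\times\cT$ with
\[
\operatorname{cov}\bigl(Z(\bs,t),Z(\bs',t')\bigr)=K(\|\bs-\bs'\|,|t-t'|),
\]
where the right side is positive definite on $\R^d\times\R$. Given two kernels $K_0,K_1$, we write $P_0,P_1$ for the laws of $Z$ on $D\times\cT$ and $\E_0,\E_1$ for the expectations. A subscript $i\in\{0,1\}$ on a parameter or function refers to $K_i$.

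\subsection{The spatial margin}

Let $\kappa\ge0$ and $\eta=(d+1)/2+\kappa$. The Generalized Wendland function $\phi=\phi_\mu$ is $(1-x)_+^\mu$ for $\kappa=0$, and
\begin{equation}\label{eq:gw}
\phi_\mu(x)=\frac1{B(2\kappa,\mu+1)}\int_0^\infty v^{2\kappa-1}\Bigl(1-\sqrt{x^2+v^2}\Bigr)_+^\mu\dd v,\qquad x\ge0,
\end{equation}
for $\kappa>0$. The substitution $u=\sqrt{x^2+v^2}$ gives the form used by FFP. We have $\phi(0)=1$ and $\phi=0$ on $[1,\infty)$. For $\mu\ge\eta$ the function is positive definite on $\R^d$ \citep[Section 2]{BFFP}, so
\[
\phi_\mu(\|\bh\|)=\int_{\R^d}e^{\ii\bo\cdot\bh}f_\mu(\|\bo\|)\dd\bo\qquad\text{with } f=f_\mu\ge0 .
\]
Since $\phi$ is nonnegative with compact support, $f$ is smooth and $f(0)>0$.

The secondary results also use the known spatial tail \citep[Theorems 1 and 2]{BFFP}:
\begin{equation}\label{eq:tail}
c_\mu:=\lim_{z\to\infty}z^{2\eta}f_\mu(z)\quad\text{exists in }(0,\infty)\text{ whenever }\mu>\eta .
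\end{equation}
The proof of the main theorem does not use \eqref{eq:tail}.

\section{The $\DM$, $\DGW$ and $\TAP$ families}\label{sec:fam}

\noindent\emph{1. Space-time Mat\'ern model}, $\DM$. Its spectral density, at spatial frequency of norm $z$ and temporal frequency $\tau$, is a positive multiple of
\begin{equation}\label{eq:dm}
(\upsilon^2+\epsilon\tau^2)^{-\nu}\bigl(a(\tau)^2+z^2\bigr)^{-\nu},\qquad a(\tau)^2=\frac{\zeta^2(\upsilon^2+\tau^2)}{\upsilon^2+\epsilon\tau^2}.
\end{equation}
Here $\zeta,\upsilon>0$ and, as in FFP's Theorem 4.3, $\nu>(d+1)/2$ and $\epsilon\in(0,1]$.
\medskip

\noindent\emph{2. Dynamical Generalized Wendland model}, $\DGW$. For $\sigma^2,\beta,\xi>0$ and $\delta\in(0,2]$, this is
\begin{equation}\label{eq:K}
K(r,t)=\sigma^2\,w(t)\,\psi(t)^{-\gamma}\,\phi\Bigl(\frac{r\psi(t)}{\beta}\Bigr),\qquad \psi(t)=1+(t/\xi)^\delta,
\end{equation}
with $w\equiv1$.
\medskip

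\noindent\emph{3. Tapered model}, $\TAP$. This is \eqref{eq:K} with $w(t)=(1-t/\xi)_+^4$. As in FFP's compatibility theorems, we take $\delta\in\{1,2\}$.
\medskip

We call $(\mu,\kappa,\delta,\gamma)$ the \emph{shape parameters}. We assume throughout that they make \eqref{eq:K} positive definite and that
\begin{equation}\label{eq:standing}
\mu>\eta+2,\qquad\gamma>2\kappa+1 .
\end{equation}
These inequalities are weaker than the lower bounds that FFP impose in their condition (3.3). Positive definiteness does not depend on $(\sigma^2,\beta,\xi)$. By Proposition~\ref{prop:valid}, it holds for $\TAP$ whenever $\gamma$ is large enough.

\section{Compatibility theorems}\label{sec:thm}

The kernels $K_0$ and $K_1$ are \emph{compatible} on $D\times\cT$ if $P_0$ and $P_1$ have the same null sets, written $P_0\equiv P_1$. Gaussian measures that are not equivalent are orthogonal, written $P_0\perp P_1$ \citep{IR}. Our main result is the following.

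\begin{thm}\label{thm:main}
Let $K_0,K_1$ be $\TAP$ kernels with common shape parameters. For any $d\ge1$ and any bounded infinite sets $D\subset\R^d$ and $\cT\subset\R$, they are compatible on $D\times\cT$ if and only if
\[
\sigma_0^2=\sigma_1^2,\qquad\beta_0=\beta_1,\qquad\xi_0=\xi_1 .
\]
\end{thm}

For the same pair of kernels and $d=1,2$, FFP's Theorem 4.1 asserts that compatibility is equivalent to
\begin{equation}\label{eq:ffp}
\frac{\sigma_0^2\,m(\xi_0)}{\beta_0^{2\kappa+1}}=\frac{\sigma_1^2\,m(\xi_1)}{\beta_1^{2\kappa+1}},\qquad
m(\xi)=\begin{cases}a_1/\xi+4a_2/\xi^2,&\delta=1,\\ 1/\xi,&\delta=2.\end{cases}
\end{equation}
Here $a_1>0$ and $a_2$ depend only on $d$ and the shape parameters, and we have cancelled their common factor $L_0=L_1>0$. Whatever the values of these constants, the choice
\[
(\sigma_0^2,\beta_0,\xi_0)=(1,1,1),\qquad(\sigma_1^2,\beta_1,\xi_1)=(2^{2\kappa+1},2,1)
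\]
satisfies \eqref{eq:ffp} and gives orthogonal measures. FFP's statement leaves the time set unspecified, but no choice of it repairs the claim.

\begin{cor}\label{cor:ffp}
Fix the shape parameters and a bounded infinite set $D\subset\R^d$.
\begin{enumerate}
\item For every bounded infinite $\cT$, compatibility implies \eqref{eq:ffp}.
\item For every nonempty $\cT\subset\R$, there are two $\TAP$ kernels that satisfy \eqref{eq:ffp} and have $P_0\perp P_1$.
\end{enumerate}
\end{cor}

Part 1 needs some hypothesis on $\cT$, since the law at a single instant does not involve $\xi$. The next two results compare the tapered model with the other families.

\begin{thm}\label{thm:dgw}
If $K_0$ is a $\DGW$ kernel and $K_1$ is a $\TAP$ kernel, with possibly different shape parameters, then $P_0\perp P_1$ on $D\times\cT$.
\end{thm}

\begin{thm}\label{thm:dm}
If $K_0$ is a $\DM$ kernel and $K_1$ is a $\TAP$ kernel, then $P_0\perp P_1$ on $D\times\cT$.
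\end{thm}

These contradict FFP's Theorems 4.2 and 4.3, whose sufficient conditions can be met. For the first, take $\kappa_0=\kappa_1$, $\delta_0=\delta_1=1$ and $\gamma_0,\gamma_1$ large. For the second, take $\kappa=d$, $2\nu=\eta+1$, $\delta=1$ and $\gamma,\xi$ large. In each case the remaining equation is solved by the choice of a variance.

A single scalar does govern the spectrum when both frequencies are large.

\begin{prop}\label{prop:tail}
The spectral density $\widehat K$ of a $\TAP$ kernel satisfies
\[
\lim_{z,\tau\to\infty}z^{2\eta}\tau^2\widehat K(z,\tau)=\frac{c_\mu}{\pi}\,\frac{\sigma^2}{\xi\beta^{2\kappa+1}}\times
\begin{cases}\gamma-2\kappa+3,&\delta=1,\\4,&\delta=2.\end{cases}
\]
\end{prop}

For common shape parameters, therefore, $\widehat K_1/\widehat K_0\to1$ as $z,\tau\to\infty$ exactly when \eqref{eq:ffp} holds with $m(\xi)=1/\xi$. This locates the gap in FFP's argument. Their criterion for equivalence requires $(\widehat K_1/\widehat K_0-1)^2$ to be integrable outside a bounded set of frequencies. That region includes the strips where only one of $z$ and $\tau$ is large, and an expansion for $z,\tau\to\infty$ gives no control there.

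In statistical terms, Theorem~\ref{thm:main} says that the whole vector $(\sigma^2,\beta,\xi)$ is microergodic. The conclusions of FFP on inconsistent estimation, maximum likelihood and misspecified kriging thus cannot be deduced from compatibility.

\section{Conclusion}

Within the tapered family, a change of variance cannot be offset by changes of scale, and tapering always destroys compatibility with the dynamically supported model. Compatibility is sufficient but not necessary for asymptotically efficient kriging \citep{Stein93}, so our results leave open how much predictive accuracy the taper costs. Lemma~\ref{lem:rho} below also applies to two untapered kernels, and may be of use in re-examining that case.

\appendix

\section{Technical results}\label{app:tech}

\subsection{Two lemmas for the main theorem}

Let $\mathcal L$ be the space of finite real linear combinations of values of $Z$. Call a sequence $(X_n)$ in $\mathcal L$ \emph{weakly null} if $\sup_n\E_0X_n^2<\infty$ and $\E_0[X_nY]\to0$ for every $Y\in\mathcal L$. By Bessel's inequality, every $P_0$-orthonormal sequence is weakly null.

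The first lemma holds on any index set. It is a weak form of the classical Feldman--H\'ajek condition, which we prove by quadratic variation in the manner of \citet{Baxter}.

\begin{lem}\label{lem:lln}
If $P_0\equiv P_1$ and $(X_n)$, $(Y_n)$ are weakly null, then $\E_1[X_nY_n]-\E_0[X_nY_n]\to0$.
\end{lem}

\begin{proof}
By polarization we may take $Y_n=X_n$. Boundedness and convergence in probability both pass from $P_0$ to $P_1$. In particular, the Gaussian variables $X_n$ have bounded variances under $P_1$ too. It is therefore enough to consider a subsequence along which $\E_iX_n^2\to v_i$ for $i=0,1$, and to show that $v_0=v_1$.

Thin the subsequence and relabel it so that $|\E_0[X_jX_n]|\le1/n$ for $j<n$. Put $Q_N=N^{-1}\sum_{n\le N}X_n^2$. Then $\E_iQ_N\to v_i$ and
\[
\operatorname{var}_0Q_N=\frac2{N^2}\sum_{j,n\le N}\bigl(\E_0[X_jX_n]\bigr)^2\to0 .
\]
Hence $Q_N\to v_0$ in probability under $P_0$, and so under $P_1$. Since $\E_1Q_N^2\le3\sup_n(\E_1X_n^2)^2$, the $Q_N$ are uniformly integrable under $P_1$. Thus $v_1=\lim\E_1Q_N=v_0$.
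\end{proof}

For a $\TAP$ kernel, differentiating \eqref{eq:K} gives
\begin{equation}\label{eq:slope}
-\partial_tK(r,0+)=\frac{\sigma^2}{\xi}\,g\Bigl(\frac r\beta\Bigr),\qquad
g(x)=\begin{cases}(\gamma+4)\phi(x)-x\phi'(x),&\delta=1,\\4\phi(x),&\delta=2,\end{cases}
\end{equation}
where $x\phi'(x)$ is read as $0$ at $x=0$. In particular $g(0)>0$.

\begin{lem}\label{lem:mono}
The function $g$ is strictly decreasing on $(0,1)$.
\end{lem}

\begin{proof}
The function $q(u)=\mu(1-u)_+^{\mu-1}/u$ is $C^1$ and nonincreasing on $(0,\infty)$, and positive on $(0,1)$. Put $p(x)=-\phi'(x)/x$ for $x>0$. If $\kappa=0$ then $p=q$. If $\kappa>0$ then \eqref{eq:gw} gives
\[
p(x)=\frac1{B(2\kappa,\mu+1)}\int_0^\infty v^{2\kappa-1}q\bigl(\sqrt{x^2+v^2}\bigr)\dd v .
\]
In both cases $p>0$ and $p'\le0$ on $(0,1)$. Hence $g'=-(\gamma+2)xp+x^2p'<0$ if $\delta=1$, and $g'=-4xp<0$ if $\delta=2$.
\end{proof}

\subsection{Lemmas on spectral densities}

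This subsection is not needed for Theorem~\ref{thm:main}, Corollary~\ref{cor:ffp} or Theorem~\ref{thm:dm}. Put $H(z)=z^{2\eta}f(z)$.

\begin{lem}\label{lem:f}
The function $f$ is positive, and $(|zf'|+|z^2f''|)/f$ is bounded on $[0,\infty)$. Moreover, $zH'(z)\to0$ and $z^2H''(z)\to0$ as $z\to\infty$.
\end{lem}

\begin{proof}
For $\kappa>0$ and $b>0$, \eqref{eq:gw} gives
\[
B(2\kappa,\mu+1)\,b^{\mu+2\kappa}\phi_\mu(x/b)=\int_0^\infty v^{2\kappa-1}\bigl(b-\sqrt{x^2+v^2}\bigr)_+^\mu\dd v .
\]
Differentiating at $b=1$ yields $x\phi_\mu'=(\mu+2\kappa)(\phi_\mu-\phi_{\mu-1})$. For $\kappa=0$ this identity is immediate. Its Fourier transform is
\[
zf_\mu'+(\mu+2\kappa+d)f_\mu=(\mu+2\kappa)f_{\mu-1}\ge0 .
\]
So $z^{\mu+2\kappa+d}f(z)$ is nondecreasing, and $f(0)>0$ gives $f>0$. Applying the identity twice shows that $zf'$ and $z^2f''$ are linear combinations of $f_\mu,f_{\mu-1},f_{\mu-2}$. Since $\mu-2>\eta$, \eqref{eq:tail} gives the asserted bound and shows that $zH'$ and $z(zH')'$ have finite limits. A bounded function $G$ cannot have $zG'$ tending to a nonzero limit, so both limits are zero.
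\end{proof}

For the kernel \eqref{eq:K}, tapered or not, the spatial Fourier transform at time lag $t$ is
\begin{equation}\label{eq:F}
F(z,t)=\sigma^2\beta^d\,w(t)\,\psi(t)^{-\gamma-d}f\bigl(\beta z/\psi(t)\bigr).
\end{equation}
Since $2\eta-d=2\kappa+1$, we have
\begin{equation}\label{eq:rho}
z^{2\eta}F(z,t)=\frac{\sigma^2}{\beta^{2\kappa+1}}\,\rho(t)\,H\bigl(\beta z/\psi(t)\bigr),\qquad\rho(t)=w(t)\,\psi(t)^{2\kappa+1-\gamma}.
\end{equation}
The next proof uses the fact that orthonormal combinations on a bounded set concentrate at high frequencies, an idea familiar from \citet{Stein93}.

\begin{lem}\label{lem:rho}
If two kernels of the form \eqref{eq:K}, each tapered or not, are compatible on $D\times\cT$, then $\rho_0(|t-t'|)=\rho_1(|t-t'|)$ for all $t,t'\in\cT$.
\end{lem}

\begin{proof}
By symmetry assume $\kappa_0\le\kappa_1$. Put $W(\bo)=F_0(\|\bo\|,0)>0$ and take distinct $\bs_1,\bs_2,\ldots\in D$. The functions $e^{\ii\bo\cdot\bs_j}$ are linearly independent in $L^2(W\dd\bo)$ and have real inner products. Gram--Schmidt gives orthonormal functions $\Phi_n(\bo)=\sum_{j\le n}c_{nj}e^{\ii\bo\cdot\bs_j}$ with real $c_{nj}$. Let $\pi_n$ be the probability measure $|\Phi_n|^2W\dd\bo$.

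As $D$ is bounded, there is a Schwartz function $\Lambda$ with $\int e^{\ii\bo\cdot\bs}\Lambda(\bo)\dd\bo=1$ for all $\bs\in D$. Then $\Phi_n(\bo)=\int\Phi_n(\bo')\Lambda(\bo'-\bo)\dd\bo'$, and Bessel's inequality gives
\[
\sum_n|\Phi_n(\bo)|^2\le\int_{\R^d}\frac{|\Lambda(\bo'-\bo)|^2}{W(\bo')}\dd\bo' .
\]
The right side is locally bounded in $\bo$, because $1/W$ has polynomial growth. Hence $\pi_n(A)\to0$ for every ball $A$.

For each $t\in\cT$, the sequence $Y_n(t)=\sum_jc_{nj}Z(\bs_j,t)$ is $P_0$-orthonormal. Let $u=|t-t'|$. By \eqref{eq:tail} and \eqref{eq:rho}, the continuous function $F_i(z,u)/F_0(z,0)$ tends to $\ell_i\rho_i(u)$ as $z\to\infty$, where $\ell_0=1$ and $\ell_1\in[0,\infty)$ does not depend on $u$. Therefore
\[
\E_i[Y_n(t)Y_n(t')]=\int\frac{F_i(\|\bo\|,u)}{F_0(\|\bo\|,0)}\dd\pi_n(\bo)\to\ell_i\rho_i(u).
\]
Lemma~\ref{lem:lln} gives $\rho_0(u)=\ell_1\rho_1(u)$, and the case $t=t'$ gives $\ell_1=1$.
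\end{proof}

\section{Proofs of the compatibility theorems}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Equal parameters give equal measures. Conversely, suppose that $P_0\equiv P_1$.

\emph{Step 1: two sites determine $\sigma^2/\xi$ and $\beta$.} Choose $t_n\ne t_n'$ in $\cT$ with $h_n=|t_n-t_n'|\to0$, and put
\[
X_n(\bs)=h_n^{-1/2}\bigl(Z(\bs,t_n)-Z(\bs,t_n')\bigr).
\]
For $\bs,\bs'\in D$ at distance $r$, \eqref{eq:slope} gives
\begin{equation}\label{eq:incr}
\E_i[X_n(\bs)X_n(\bs')]=2\,\frac{K_i(r,0)-K_i(r,h_n)}{h_n}\longrightarrow\frac{2\sigma_i^2}{\xi_i}\,g\Bigl(\frac r{\beta_i}\Bigr).
\end{equation}
The function $K_0(r,\cdot)$ is $C^1$ on $[0,\infty)$ with compact support, hence Lipschitz. So $\E_0[X_n(\bs)Z(\bs',t)]=O(h_n^{1/2})$ for each $(\bs',t)$, and $(X_n(\bs))$ is weakly null. By Lemma~\ref{lem:lln}, the limits in \eqref{eq:incr} agree for $i=0$ and $i=1$. Taking $\bs=\bs'$ gives $\sigma_0^2/\xi_0=\sigma_1^2/\xi_1$. Taking two sites with $0<r<\min(\beta_0,\beta_1)$ then gives $g(r/\beta_0)=g(r/\beta_1)$. By Lemma~\ref{lem:mono}, $\beta_0=\beta_1=:\beta$.

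\emph{Step 2: given $\beta$, one instant determines $\sigma^2$.} This is the argument for proportional covariances used by \citet{Zhang}. Fix $t\in\cT$. For distinct sites $\bs_j$ and real $c_j$ not all zero,
\[
\E_i\Bigl(\sum_jc_jZ(\bs_j,t)\Bigr)^2=\sigma_i^2\int_{\R^d}\Bigl|\sum_jc_je^{\ii\bo\cdot\bs_j/\beta}\Bigr|^2f(\|\bo\|)\dd\bo .
\]
The integral is positive, since $f>0$ near zero and a nontrivial exponential sum cannot vanish on an open set. As $D$ is infinite, Gram--Schmidt produces an infinite $P_0$-orthonormal sequence $(Y_n)$ of such combinations. They satisfy $\E_1Y_n^2=\sigma_1^2/\sigma_0^2$, so Lemma~\ref{lem:lln} gives $\sigma_0^2=\sigma_1^2$. Step 1 now gives $\xi_0=\xi_1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ffp}]
Part 1 is immediate from Theorem~\ref{thm:main}. For part 2, note that $m(\xi)$ is positive for large $\xi$ and tends to zero. Choose $\xi_0,\xi_1$ with $m(\xi_0)>m(\xi_1)>0$, and set $\beta_0=\beta_1$ and $\sigma_i^2=1/m(\xi_i)$. Then \eqref{eq:ffp} holds and $\sigma_0^2\ne\sigma_1^2$. Step 2 above uses only one instant, and it rules out $P_0\equiv P_1$.
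\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dgw}]
Suppose that $P_0\equiv P_1$, and put $b_i=\gamma_i-2\kappa_i-1>0$. By Lemma~\ref{lem:rho},
\[
\bigl(1+(u/\xi_0)^{\delta_0}\bigr)^{-b_0}=\bigl(1+(u/\xi_1)^{\delta_1}\bigr)^{-b_1}(1-u/\xi_1)^4
\]
along a sequence $u\downarrow0$. The left side differs from $1$ by a term of exact order $u^{\delta_0}$, and the right side by a term of exact order $u$. So $\delta_0=1$. Both sides are then real analytic on a neighbourhood of $[0,\infty)$, and by the identity theorem they agree on $[0,\infty)$. At $u=\xi_1$ the right side is zero and the left side is not, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dm}]
Integrating \eqref{eq:dm} over the spatial frequencies shows that $K_0(0,\cdot)$ has spectral density proportional to $a(\tau)^{d-2\nu}(\upsilon^2+\epsilon\tau^2)^{-\nu}$. This is $O(|\tau|^{-2\nu})$, because $a(\tau)\ge\zeta$. As $\nu>1$, the density has a finite first absolute moment, so $K_0(0,0)-K_0(0,h)=o(h)$. The increments of Step 1 therefore satisfy $\E_0X_n(\bs)^2\to0$, and in particular are weakly null. But $\E_1X_n(\bs)^2\to2\sigma_1^2g(0)/\xi_1>0$ by \eqref{eq:incr}. Lemma~\ref{lem:lln} rules out $P_0\equiv P_1$.
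\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tail}]
If $k\in C^2[0,\xi]$ and $k(\xi)=k'(\xi)=0$, two integrations by parts give
\begin{equation}\label{eq:parts}
\tau^2\int_0^\xi k(t)\cos(\tau t)\dd t=-k'(0)-\int_0^\xi k''(t)\cos(\tau t)\dd t .
\end{equation}
Take $k(t)=\rho(t)H(\beta z/\psi(t))$. By \eqref{eq:tail} and Lemma~\ref{lem:f}, $k\to c_\mu\rho$ in $C^2[0,\xi]$ as $z\to\infty$. By the Riemann--Lebesgue lemma for $\rho''$, the right side of \eqref{eq:parts} tends to $-c_\mu\rho'(0)$ as $z,\tau\to\infty$. The result follows from \eqref{eq:rho} and $\widehat K(z,\tau)=\pi^{-1}\int_0^\xi F(z,t)\cos(\tau t)\dd t$.
\end{proof}

\section{Positive definiteness of the models}\label{app:valid}

This appendix serves only to show that the results above are not vacuous.

\begin{prop}\label{prop:valid}
Fix $d\ge1$, $\kappa\ge0$ and $\mu>\eta+2$. For all sufficiently large $\gamma$, the $\DGW$ kernel with $\delta=1$ and the $\TAP$ kernels with $\delta\in\{1,2\}$ are positive definite on $\R^d\times\R$.
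\end{prop}

\begin{proof}
Take $\sigma=\beta=\xi=1$. Put $\alpha=\gamma+d$ and $R(x)=f(z/x)/f(z)$ for $x\ge1$. By \eqref{eq:F}, it suffices to show that the even extension of $w\psi^{-\alpha}R(\psi)$ is positive definite on $\R$ for every $z\ge0$. By Lemma~\ref{lem:f}, $|xR'|+|x^2R''|\le MR$ for some $M>0$ independent of $z$ and $\alpha$. In particular $R(x)\le x^M$.

Let $\delta=1$ and $\alpha\ge2M$. Then $x^{-\alpha}R(x)\to0$ at infinity, and
\[
(x^{-\alpha}R)''\ge\bigl(\alpha(\alpha+1)-2\alpha M-M\bigr)x^{-\alpha-2}R\ge0 .
\]
By P\'olya's criterion, an even continuous function that is convex on $[0,\infty)$ and vanishes at infinity is positive definite. This applies to $\psi^{-\alpha}R(\psi)$ and to $(1-|t|)_+^4$, so their product is positive definite as well.

Let $\delta=2$, and write $\widetilde k(\tau)=\int_0^1k(t)\cos(\tau t)\dd t$. Below, $c$ and $C$ denote positive constants independent of $z$ and $\alpha$. By \eqref{eq:parts},
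\[
\widetilde w(\tau)=\tau^{-2}\int_0^1w''(t)(1-\cos\tau t)\dd t\ge\frac c{1+\tau^2},
\]
since $\widetilde w$ is positive, continuous and asymptotic to $4\tau^{-2}$. Next, $\psi^{-\alpha}=(1+t^2)^{-\alpha}$ is the characteristic function of the difference $V$ of two independent Gamma$(\alpha,1)$ variables, and $V$ has mean $0$ and variance $2\alpha$. By Jensen's inequality, the transform of $w\psi^{-\alpha}$ is
\[
\E\,\widetilde w(\tau-V)\ge\frac c{1+2\alpha+\tau^2}.
\]
It remains to bound the transform of $\Delta=\psi^{-\alpha}U$, where $U=w\cdot(R(\psi)-1)$. On $[0,1]$ we have $|U^{(j)}(t)|\le Ct^{2-j}$ for $j=0,1,2$, and $\psi^{-\alpha}\le e^{-\alpha t^2/2}$. Hence
\[
\alpha|\Delta(t)|+|\Delta''(t)|\le C(1+\alpha t^2)^2e^{-\alpha t^2/2}.
\]
Since $\Delta'(0)=\Delta(1)=\Delta'(1)=0$, \eqref{eq:parts} gives $(1+2\alpha+\tau^2)|\widetilde\Delta(\tau)|\le C\alpha^{-1/2}$. For large $\alpha$ this is less than $c$, so $w\psi^{-\alpha}R(\psi)=w\psi^{-\alpha}+\Delta$ has a positive Fourier transform.
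\end{proof}

\end{document}
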